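\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\one}{\bm{1}}
\newcommand{\gen}{\mathrm{gen}}

\begin{document}

\title{A Short Proof of the Generalization Bounds for\\
Decentralized Learning Under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized stochastic gradient descent (DSGD) can tolerate Byzantine agents when its averaging step is replaced by a robust aggregation rule. Ye and Ling bounded the generalization error of the resulting algorithms. Their proof establishes a consensus rate, and then gives separate stability analyses for doubly stochastic and row stochastic virtual mixing matrices. In this paper, we replace these three arguments by one inequality for one potential function. Their main theorem, on strongly convex losses, follows by a one-line induction, and the same inequality gives their convex and non-convex theorems. The bounds also improve: one error term disappears, the two attack-dependent terms shrink by the square root of the number of non-Byzantine agents, and for convex losses the step size need not decay.
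\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} training data are spread over many devices and no server is available, the devices (called agents) can learn a common model by decentralized stochastic gradient descent (DSGD), which alternates local gradient steps with averaging among neighbors \cite{nedic}. A single Byzantine agent \cite{lamport}, free to send any message, can steer such an average anywhere. Byzantine-resilient DSGD therefore aggregates with a robust rule instead.

Ye and Ling \cite{yeling} bounded the generalization error of this class of algorithms through the stability of two runs on neighboring datasets. Their proof has three parts. The first shows that the mean squared disagreement among the agents is $O(1/k^2)$ at time $k$. The second treats doubly stochastic mixing, by tracking the mean distance between corresponding local models. Row stochastic mixing can increase this distance, so the third part starts again with the distance between the average models. As no gradient is evaluated at an average model, this requires a further estimate and leaves an extra term in the bound.

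We observe that the mean distance works in all cases. Aggregation increases it by at most a multiple of the disagreement, and in the same step removes a fixed fraction of that disagreement. A suitable weighted sum of the two therefore does not increase under aggregation, and obeys the same recursion as the distance between two runs of single-agent SGD.

\subsection{Contributions}
\begin{itemize}
\item \textbf{One Recursion for All Cases:} We prove Theorem 1 of \cite{yeling} without a consensus rate, a case distinction on the mixing matrix, or an analysis of the dynamics of the average model. Theorems 2 and 3 of \cite{yeling} follow from the same recursion. The only result we import is a textbook characterization of smooth convex functions.
\item \textbf{Stronger Bounds:} Our constants are explicit and no larger than those obtained in \cite{yeling}. We also allow a wider range of contraction constants and step sizes.
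\end{itemize}

\subsection{Related works}
\noindent\textbf{Byzantine-Resilience.} Robust rules for decentralized learning include trimmed mean \cite{fang}, iterative outlier scissor \cite{wu} and self-centered clipping \cite{he}. Viewing such a rule as a virtual weighted average plus a controlled error is due to Wu, Chen and Ling \cite{wu}. The contraction of the disagreement under these rules is known \cite{wu,he,yeling}, and we rederive it in \eqref{eq:agg-D}. Adding a weighted consensus error to a potential is a familiar device in the convergence analysis of decentralized optimization; see, for example, \cite{chen}. Here we apply it to stability.

\noindent\textbf{Generalization Error.} Uniform stability comes from \cite{bousquet}, and our treatment of the gradient step is that of Hardt, Recht and Singer \cite{hardt}. For attack-free DSGD with doubly stochastic mixing, \cite{richards,lebars} compare the two runs agent by agent and need no consensus estimate. The work of \cite{liang} studies push-sum, where column stochastic mixing cannot increase the sum of the distances. Under attacks, Boudou et al.\ \cite{boudou} give a short proof of a bound with the same shape as ours, as well as lower bounds. They assume a central server, so that neither disagreement nor skewed mixing arises.

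The closest works are \cite{yeling}, its conference version \cite{icassp}, and the sequel \cite{yesunling}. The sequel assumes bounded noise and heterogeneity in place of bounded gradients, a setting we do not treat, and it retains the distinction between the two kinds of mixing matrices. Centering followed by the Cauchy--Schwarz inequality is applied in \cite{yeling} to the local models. We apply it in \eqref{eq:skew} to the \emph{distances} between the two runs, and this is what removes the distinction.

\subsection{Paper Organization}
Sections \ref{sec:problem}--\ref{sec:prelim} set out the problem, the algorithm and the assumptions. Section \ref{sec:main} states the bounds and compares them with those of \cite{yeling}, and Section \ref{sec:end} concludes. The main proof is in Appendix \ref{app:main}.

\section{Problem Statement}
\label{sec:problem}
The agents communicate over an undirected graph. Let $\RR=\{1,\dots,R\}$ be the set of non-Byzantine agents. Agent $n\in\RR$ holds $Z$ samples $\xi_{n,1},\dots,\xi_{n,Z}$ from a distribution $\cD_n$. All $ZR$ samples are independent, and together they form the dataset $\cS$. For a loss $f(\vx;\xi)$ with $\vx\in\mathbb{R}^d$, the population and empirical risks are
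\[
F(\vx):=\frac1R\sum_{n\in\RR}\E_{\xi\sim\cD_n}f(\vx;\xi),
\qquad
F_{\cS}(\vx):=\frac1{ZR}\sum_{n\in\RR}\sum_{j=1}^Z f(\vx;\xi_{n,j}).
\]
The output at time $k$ is the average $\bar\vx^k:=\frac1R\sum_{n\in\RR}\vx_n^k$ of the local models. Its generalization error is
\[
\gen^k:=\E\big[F(\bar\vx^k)-F_{\cS}(\bar\vx^k)\big],
\]
where the expectation is over both the dataset and the algorithm. As usual, the expected risks are taken to be finite.

\section{Byzantine-resilient DSGD}
All non-Byzantine agents start from the same fixed point $\vx^0$. At time $k$, agent $n\in\RR$ picks an index $j_n^k\in\{1,\dots,Z\}$, sets $\xi_n^k:=\xi_{n,j_n^k}$, and computes
\begin{equation}\label{eq:alg}
\vx_n^{k+\frac12}=\vx_n^k-\alpha^k\nabla f(\vx_n^k;\xi_n^k),
\qquad
\vx_n^{k+1}=\A_n\Big(\vx_n^{k+\frac12},\{\vx_{m,n}^{k+\frac12}\}_{m}\Big).
\end{equation}
Here $\alpha^k>0$ is a deterministic step size, $\A_n$ is the aggregation rule, and $\vx_{m,n}^{k+\frac12}$ is the message from neighbor $m$. This message equals $\vx_m^{k+\frac12}$ if $m$ belongs to $\RR_n$, the set of non-Byzantine neighbors of $n$. The Byzantine messages may be any measurable functions of $\cS$, of the indices, and of an independent random seed.

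\begin{definition}[Virtual mixing matrix and contraction constant \cite{wu,yeling}]
\label{def:mix}
Let $W=(w_{nm})\in[0,1]^{R\times R}$ satisfy $W\one=\one$, with $w_{nm}=0$ unless $m\in\RR_n\cup\{n\}$. The rules $\{\A_n\}$ have virtual mixing matrix $W$ and contraction constant $\rho\ge0$ if the following holds. Whenever the non-Byzantine agents submit $\vy_1,\dots,\vy_R$, and whatever the Byzantine agents send, the output $\vy_n^+$ of each $\A_n$ satisfies
\begin{equation}\label{eq:robust}
\|\vy_n^+-\hat\vy_n\|\le\rho\max_{m\in\RR_n\cup\{n\}}\|\vy_m-\hat\vy_n\|,
\qquad \hat\vy_n:=\sum_{m\in\RR}w_{nm}\vy_m .
\end{equation}
\end{definition}

The skewness of $W$ is $\chi:=\|W^\top\one-\one\|/\sqrt R$. We write $P:=I-\frac1R\one\one^\top$ for the centering projection.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Assumptions}
We work under the four assumptions used in \cite{yeling}.

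\begin{assumption}[Network connectivity]\label{as:net}
The non-Byzantine agents induce a connected graph, and $\beta:=1-\|PW\|^2>0$, where $\|PW\|$ is the spectral norm.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For every $\xi$, the gradient $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded stochastic gradient]\label{as:grad}
For every sample $\xi$ and every time $k$: (a) $\|\nabla f(\vx_n^k;\xi)\|\le M$ for all $n\in\RR$ in every run; (b) $|f(\bar\vx^k;\xi)-f(\bar\vx'^k;\xi)|\le M\|\bar\vx^k-\bar\vx'^k\|$ for the outputs of any two runs.
\end{assumption}

\begin{assumption}[Uniform and independent sampling]\label{as:sample}
The indices $j_n^k$ are uniform on $\{1,\dots,Z\}$, and independent of one another and of the data.
\end{assumption}

Assumption \ref{as:grad} holds if the gradients are bounded by $M$ on a convex set containing the local models. The wording in \cite{yeling} mentions only the sampled gradients, but Appendix A there uses it in both forms: (a) when the two runs draw different samples, and (b) when passing from distances to losses. Appendix \ref{app:grad} shows that the theorem is false if only the sampled gradients are bounded, and that (a) alone suffices for Theorem 1 of \cite{yeling}.

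\subsection{Uniform Stability}
Two datasets are \emph{neighboring} if they differ in at most one sample. We run \eqref{eq:alg} on neighboring datasets $\cS$ and $\cS'$ with the same indices and the same seed, and mark the second run with primes. The Byzantine messages in the two runs may differ. We use two standard facts (cf.\ \cite{bousquet,hardt}), whose proofs are recalled in Appendix \ref{app:std}.

\begin{lemma}[Generalization from stability]\label{lem:gen}
Under Assumptions \ref{as:grad}(b) and \ref{as:sample}, if $\E\|\bar\vx^k-\bar\vx'^k\|\le\epsilon$ for every fixed pair of neighboring datasets, then $|\gen^k|\le M\epsilon$.
\end{lemma}

\begin{lemma}[Gradient step]\label{lem:step}
Let $g$ be $L$-smooth, let $g-\frac\sigma2\|\cdot\|^2$ be convex for some $\sigma\in\mathbb{R}$, and let $0<\alpha\le1/L$. Then the map $\vx\mapsto\vx-\alpha\nabla g(\vx)$ is $(1-\alpha\sigma)$-Lipschitz.
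\end{lemma}

\section{Generalization Error Analysis}
\label{sec:main}
Throughout this section, the rules satisfy Definition \ref{def:mix}, Assumptions \ref{as:net}--\ref{as:sample} hold, and
\begin{equation}\label{eq:q}
q:=\sqrt{1-\beta}+2\rho\sqrt R<1 .
\end{equation}
This is weaker than the condition $\rho<\beta/(8\sqrt R)$ of \cite{yeling}, which gives $q<1-\frac\beta2+\frac\beta4=1-\frac\beta4$. Define
\[
\kappa:=2\rho\sqrt R+\chi,\qquad C:=\frac{1+q}{1-q},\qquad \Gamma:=\frac1{ZR}+C\kappa .
\]

\subsection{Generalization Error with Strongly Convex Loss}

\begin{theorem}[Strongly convex loss]\label{thm:sc}
Let $f(\cdot\,;\xi)$ be $\mu$-strongly convex for every $\xi$, and let all step sizes satisfy $\alpha^k\le\min\{\frac1L,\frac{1-q}{2\mu}\}$. Then, at every time $k$,
\begin{equation}\label{eq:sc}
|\gen^k|\le\frac{2M^2\Gamma}{\mu}
=\frac{2M^2}{\mu ZR}+\frac{4C\rho\sqrt R\,M^2}{\mu}+\frac{2C\chi M^2}{\mu}.
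\end{equation}
In particular, if $\rho<\beta/(8\sqrt R)$, then $C\le8/\beta$, and \eqref{eq:sc} holds for $\alpha^k=\frac1{\mu(k+k_0)}$ with any $k_0\ge\max\{L/\mu,\,8/\beta\}$.
\end{theorem}

For this range of $\rho$ and this step size, with $k_0$ sufficiently large, Theorem 1 of \cite{yeling} asserts that
\begin{equation}\label{eq:source}
\gen^k\le\frac{c_2 1_{\chi\ne0}M^2L\ln(k+k_0)}{\mu^2(k+k_0-1)}
+\frac{2M^2}{\mu ZR}+\frac{4c_1\rho RM^2}{\mu}+\frac{2c_1\chi\sqrt R\,M^2}{\mu}
\end{equation}
for some constants $c_1,c_2>0$. Our bound is \eqref{eq:source} with $c_1=C/\sqrt R\le 8/\beta$ and with the first term deleted.

\begin{remark}
The constant $C$ hides no loss. The proof in \cite{yeling} yields $c_1\ge2+\sqrt{8(1-\omega^2)/\omega^3}$, where $\omega:=\beta-8\rho\sqrt R\in(0,1]$. Squaring $q$ gives $q^2\le1-\omega$, whence $\omega\le2(1-q)$ and $(1-\omega^2)/\omega\ge2q^2$. That constant is thus at least $2+4q/\omega\ge2+2q/(1-q)=C+1$.
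\end{remark}

\subsection{Generalization Error with Convex Loss}

\begin{theorem}[Convex loss]\label{thm:c}
Let $f(\cdot\,;\xi)$ be convex for every $\xi$, and let all step sizes be at most $1/L$. Then $|\gen^k|\le2M^2\Gamma\sum_{t<k}\alpha^t$ at every time $k$. In particular, for $\alpha^k=\frac1{k+k_0}$ with $k_0\ge\max\{L,2\}$,
\[
|\gen^k|\le2M^2\Gamma\ln(k+k_0).
\]
\end{theorem}

This is Theorem 2 of \cite{yeling}, with $c_1=C/\sqrt R$ and without the term $c_21_{\chi\ne0}M^2L$.

\subsection{Generalization Error with Non-Convex Loss}

\begin{theorem}[Non-convex loss]\label{thm:nc}
Let $\alpha^k=\frac1{L(k+k_0)}$ with $k_0\ge1$. Then, at every time $k$ and with no convexity assumption,
\[
|\gen^k|\le\frac{2M^2\Gamma}{L}\cdot\frac{k}{k_0}.
\]
\end{theorem}

Since $k/k_0\le k+k_0$, this implies Theorem 3 of \cite{yeling}, with $c_1=C/\sqrt R$ and without the term $c_21_{\chi\ne0}M^2(k+k_0)/L$. We do not revisit the variant for losses in $[0,1]$ given in Appendix D of that paper.

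\subsection{New Features}
\begin{itemize}
\item \textbf{Continuity in the Skewness:} Each bound in \cite{yeling} jumps as soon as $\chi\ne0$, because the proof changes there. Our bounds have no such jump.
\item \textbf{Freedom in the Step Size:} No consensus rate is needed, so Theorems \ref{thm:sc} and \ref{thm:c} also cover constant and non-monotone step sizes.
\end{itemize}

\section{Conclusions}
\label{sec:end}
The instability caused by robust aggregation is paid for by the disagreement that the aggregation removes. With both quantities in one potential, the generalization analysis of Byzantine-resilient DSGD reduces to the recursion known for SGD. Like the theorems of \cite{yeling}, ours are upper bounds, and we do not claim that their dependence on $\rho$, $\chi$ and $\beta$ is optimal.

\begin{thebibliography}{99}

\bibitem{nedic}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~1, pp. 48--61, 2009.

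\bibitem{lamport}
L.~Lamport, R.~Shostak, and M.~Pease, ``The Byzantine generals problem,'' \emph{ACM Transactions on Programming Languages and Systems}, vol.~4, no.~3, pp. 382--401, 1982.

\bibitem{yeling}
H.~Ye and Q.~Ling, ``Generalization error matters in decentralized learning under Byzantine attacks,'' arXiv:2407.08632, 2024.

\bibitem{fang}
C.~Fang, Z.~Yang, and W.~U. Bajwa, ``BRIDGE: Byzantine-resilient decentralized gradient descent,'' \emph{IEEE Transactions on Signal and Information Processing over Networks}, vol.~8, pp. 610--626, 2022.

\bibitem{wu}
Z.~Wu, T.~Chen, and Q.~Ling, ``Byzantine-resilient decentralized stochastic optimization with robust aggregation rules,'' \emph{IEEE Transactions on Signal Processing}, vol.~71, pp. 3179--3195, 2023.

\bibitem{he}
L.~He, S.~P. Karimireddy, and M.~Jaggi, ``Byzantine-robust decentralized learning via ClippedGossip,'' arXiv:2202.01545, 2022.

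\bibitem{chen}
L.~Chen, H.~Ye, and L.~Luo, ``An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization,'' arXiv:2212.02387, 2022.

\bibitem{bousquet}
O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{Journal of Machine Learning Research}, vol.~2, pp. 499--526, 2002.

\bibitem{hardt}
M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' \emph{International Conference on Machine Learning}, 2016.

\bibitem{richards}
D.~Richards and P.~Rebeschini, ``Graph-dependent implicit regularisation for distributed stochastic subgradient descent,'' \emph{Journal of Machine Learning Research}, vol.~21, no.~34, pp. 1--44, 2020.

\bibitem{lebars}
B.~Le~Bars, A.~Bellet, M.~Tommasi, K.~Scaman, and G.~Neglia, ``Improved stability and generalization guarantees of the decentralized SGD algorithm,'' \emph{International Conference on Machine Learning}, 2024.

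\bibitem{liang}
Y.~Liang, Y.~Sun, X.~Cao, and L.~Shen, ``Stability and generalization of push-sum based decentralized optimization over directed graphs,'' arXiv:2602.20567, 2026.

\bibitem{boudou}
T.~Boudou, B.~Le~Bars, N.~Gupta, and A.~Bellet, ``Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning,'' \emph{International Conference on Machine Learning}, 2026; arXiv:2506.18020.

\bibitem{icassp}
H.~Ye and Q.~Ling, ``On the generalization error of Byzantine-resilient decentralized learning,'' \emph{International Conference on Acoustics, Speech and Signal Processing}, 2024.

\bibitem{yesunling}
H.~Ye, T.~Sun, and Q.~Ling, ``Generalization error analysis for attack-free and Byzantine-resilient decentralized learning with data heterogeneity,'' arXiv:2506.09438, 2025.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

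\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:sc}}
\label{app:main}
\begin{proof}
Fix two datasets that agree except at the $j$-th sample of agent $i$. Let $X^k$ be the matrix with rows $\vx_n^k$, and define the seminorm
\[
D(X):=\frac{\|PX\|_F}{\sqrt R}=\Big(\frac1R\sum_n\|\vx_n-\bar\vx\|^2\Big)^{1/2}.
\]
Since $P$ is an orthogonal projection, $D(X)\le\max_n\|\vx_n\|$. At integer and half-integer times, let
\[
\eta^k:=\frac1R\sum_n\|\vx_n^k-\vx_n'^k\|,\qquad h^k:=D(X^k)+D(X'^k)
\]
be the distance between the runs and the disagreement within them. We write $\sigma:=\mu$, so that the argument can be reused with other values of $\sigma$.

\emph{Gradient step.} The two runs use the same samples, except at agent $i$ when $j_i^k=j$, an event of probability $1/Z$. On that event, replacing the sample of the second run by that of the first moves $\vx_i'^{k+\frac12}$ by at most $2\alpha^kM$. Moreover, $D(X^{k+\frac12})\le D(X^k)+\alpha^kM$ in each run, because no row moves by more than $\alpha^kM$. With Lemma \ref{lem:step}, we obtain
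\begin{equation}\label{eq:grad}
\E\eta^{k+\frac12}\le(1-\alpha^k\sigma)\,\E\eta^k+\frac{2\alpha^kM}{ZR},
\qquad
h^{k+\frac12}\le h^k+2\alpha^kM .
\end{equation}

\emph{Aggregation step.} Put $Y:=X^{k+\frac12}$ and $X^{k+1}=WY+E$. The rows $\vy_m$ of $Y$, and hence their convex combinations, lie within $\sqrt R\,D(Y)$ of their mean $\bar\vy$. By \eqref{eq:robust}, every row of $E$ therefore has norm at most $2\rho\sqrt R\,D(Y)$. Since $W\one=\one$, we have $PW=PWP$, and so
\begin{equation}\label{eq:agg-D}
D(X^{k+1})\le\|PW\|\,D(Y)+D(E)\le q\,D(Y).
\end{equation}
Next, let $d_m:=\|\vy_m-\vy'_m\|$, and let $s_m:=\sum_nw_{nm}$ be the column sums of $W$. The triangle inequality gives
\[
\eta^{k+1}\le\frac1R\sum_ms_md_m+2\rho\sqrt R\,h^{k+\frac12}.
\]
The numbers $s_m-1$ have mean zero and mean square $\chi^2$. With $\delta:=\|\bar\vy-\bar\vy'\|$, we also have $|d_m-\delta|\le\|(\vy_m-\vy'_m)-(\bar\vy-\bar\vy')\|$. Hence, by the Cauchy--Schwarz inequality,
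\begin{equation}\label{eq:skew}
\frac1R\sum_ms_md_m-\eta^{k+\frac12}
=\frac1R\sum_m(s_m-1)(d_m-\delta)\le\chi\,D(Y-Y')\le\chi\,h^{k+\frac12}.
\end{equation}
Thus, whatever the Byzantine agents send,
\begin{equation}\label{eq:agg}
\eta^{k+1}\le\eta^{k+\frac12}+\kappa\,h^{k+\frac12},
\qquad
h^{k+1}\le q\,h^{k+\frac12}.
\end{equation}

\emph{Potential.} Let
\[
\Phi^k:=\E\big[\eta^k+\lambda h^k\big],\qquad\lambda:=\frac{2\kappa}{1-q}.
\]
Then $\kappa+\lambda q=C\kappa=\frac{1+q}2\lambda\le(1-\alpha^k\sigma)\lambda$, because $\alpha^k\sigma\le\frac{1-q}2$. Applying \eqref{eq:agg} and then \eqref{eq:grad} gives
\begin{equation}\label{eq:key}
\Phi^{k+1}\le\E\big[\eta^{k+\frac12}+C\kappa\,h^{k+\frac12}\big]
\le(1-\alpha^k\sigma)\,\Phi^k+2\alpha^kM\Gamma .
\end{equation}
As $\Phi^0=0$ and $\sigma=\mu$, induction yields $\Phi^k\le2M\Gamma/\mu$ for all $k$. Finally, $\E\|\bar\vx^k-\bar\vx'^k\|\le\E\eta^k\le\Phi^k$, and Lemma \ref{lem:gen} gives \eqref{eq:sc}. The last assertion of the theorem follows from $q<1-\beta/4$.
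\end{proof}

\section{Proofs of Theorems \ref{thm:c} and \ref{thm:nc}}
\begin{proof}
The derivation of \eqref{eq:key} is valid for any real $\sigma$ such that every $f(\cdot\,;\xi)-\frac\sigma2\|\cdot\|^2$ is convex, provided that $\alpha^k\le1/L$ and $\alpha^k\sigma\le\frac{1-q}2$. The last condition is automatic when $\sigma\le0$.

For a convex loss, take $\sigma=0$. Then $\Phi^k\le2M\Gamma\sum_{t<k}\alpha^t$, and $\sum_{t<k}\frac1{t+k_0}\le\ln(k+k_0)$ when $k_0\ge2$.

For a general smooth loss, take $\sigma=-L$. Then $\Phi^k\le\frac{2M\Gamma}{L}\cdot\frac k{k_0}$ by induction, because $\big(1+\frac1{k+k_0}\big)\frac k{k_0}+\frac1{k+k_0}=\frac{k+1}{k_0}$. In both cases we conclude by Lemma \ref{lem:gen}.
\end{proof}

\section{The Role of Assumption \ref{as:grad}}
\label{app:grad}
This appendix justifies our reading of the assumption. The proofs above do not depend on it.

\emph{The bound must cover unseen samples.} Take $R=Z=1$, no Byzantine agents, $\rho=\chi=0$, $\vx^0=(0,0)$, and $\xi$ uniform on $\{1,2\}$. Let
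\[
f((u,v);1)=\tfrac12(u-1)^2+\tfrac{15}2v^2,\qquad f((u,v);2)=f((v,u);1),
\]
so that $\mu=1$. If the training sample is $1$ and $\alpha^k=1/(k+k_0)$ with $k_0>1$, then $\vx^k=(\frac{k}{k+k_0-1},0)$. The other case is symmetric. All sampled gradients have norm at most $1$, yet $\gen^k\to\frac12f((1,0);2)=4$. The right-hand side of \eqref{eq:source} with $M=1$ equals $2$.

\emph{Part (a) alone gives \eqref{eq:sc} for the step size of \cite{yeling}.} Let $\alpha^k=\frac1{\mu(k+k_0)}$ with $k_0\ge1+CL/\mu$, which implies $k_0\ge\max\{\frac L\mu,\frac2{1-q}\}$. Then $q(C+1)\alpha^k\le C\alpha^{k+1}$, so the inequality $D(X^{k+1})\le q(D(X^k)+\alpha^kM)$ gives $D(X^k)\le C\alpha^kM$ by induction. By smoothness, $\|\nabla f(\bar\vx^k;\xi)\|\le M(1+CL\alpha^k)$ in every run, and by convexity (b) holds with this larger constant. On the other hand, multiplying \eqref{eq:key} by $k+k_0$ and summing gives $\Phi^k\le\frac{2M\Gamma}\mu\cdot\frac k{k+k_0-1}$. Since $(1+CL\alpha^k)k\le k+k_0-1$, the bound \eqref{eq:sc} is unchanged.

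\section{Proofs of the Standard Lemmas}
\label{app:std}
\begin{proof}[Proof of Lemma \ref{lem:gen}]
Let $\bar\vx^k_{(i,j)}$ be the output when $\xi_{i,j}$ is replaced by an independent copy $\xi'_{i,j}$. Exchanging these two samples shows that $\E f(\bar\vx^k;\xi'_{i,j})=\E f(\bar\vx^k_{(i,j)};\xi_{i,j})$. Therefore
\[
\gen^k=\frac1{ZR}\sum_{i,j}\E\big[f(\bar\vx^k_{(i,j)};\xi_{i,j})-f(\bar\vx^k;\xi_{i,j})\big].
\]
Conditioning on the data shows that each summand has absolute value at most $M\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The map is the gradient of $\psi:=\frac12\|\cdot\|^2-\alpha g$. With $\ell:=1-\alpha\sigma$, both $\psi$ and $\frac\ell2\|\cdot\|^2-\psi$ are convex. Equivalently, for all $\vx$ and $\vy$,
\[
0\le\psi(\vy)-\psi(\vx)-\langle\nabla\psi(\vx),\vy-\vx\rangle\le\tfrac\ell2\|\vy-\vx\|^2 .
\]
By \cite[Theorem 2.1.5]{nesterov}, a differentiable function satisfying these inequalities has an $\ell$-Lipschitz gradient.
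\end{proof}

\end{document}
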